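# Offline-to-Online Learning for Every Reward Class: $m$ Logged Decisions Divide the Horizon by $m$

Claude

*Autonomous unpublished manuscript*

## Abstract

A contextual bandit learner inherits $m$ decisions of an unknown logging policy and then plays $n$ rounds online. The logging policy may be randomized, suboptimal and adaptive. For every finite reward class $\mathcal F$, we bound the minimax regret against the logging policy, and its tradeoff with the regret against the optimal policy, in terms of a one-sided star number. Unless the rewards are coarsely quantized, the upper and lower bounds match up to factors polylogarithmic in $n$ and $|\mathcal F|$. For $n\ge m$ and unrestricted action sets, matching the logging policy for $n$ rounds costs as much as learning from scratch for $n/m$ rounds. With at most $K$ actions per round, the cost is the smaller of this quantity and $\sqrt{Kn}$. The main tool is a counting bound for posterior sampling in which the star number replaces the eluder dimension.

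## 1 Introduction

A system that replaces an older one starts from the records of its predecessor. It should perform at least as well as the predecessor, and it should approach the optimum over time. Sentenac et al. (2025) expressed these goals through two regrets: $R_n^{\rm off}$, against the logging policy, and $R_n$, against the optimal policy. Chandak, Kitamura and Tan (2026) brought this formulation to linear bandits. With $m$ offline samples, their algorithm LinOtO has sublinear $R_n$ and $R_n^{\rm off}=\tilde O(dn/\sqrt m)$. They leave adaptive logging, distribution shift and nonlinear rewards open.

The underlying question is how much offline data is worth, and which property of the reward model decides this. On a fixed action set, replaying the logged actions already gives $R_n^{\rm off}=0$ in expectation. In a recommender system, however, the available actions change between users and may never repeat. The logging policy can then be neither replayed nor estimated. We study this contextual setting, in the worst case over logging policies and distributions of action sets.

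The answer depends on the *upward star number* $s(\Delta)$. It counts the separate places in which the reward class can hide an improvement of size $\Delta$. Checking all of them costs about $s(\Delta)/\Delta$, so a budget $G$ resolves improvements down to the scale $\Delta_G$ at which this cost reaches $G$. Up to the polylogarithmic factors and the condition in Remark 3, we prove the following.

- **The tradeoff.** The Pareto frontier of $(R_n^{\rm off},R_n)$ is the curve $(G,\,n\Delta_G)$. One policy is simultaneously optimal against all benchmarks between the logging policy and the optimum (Theorems 1 and 2).
- **The value of the data.** The frontier starts at the minimax regret of purely online learning with horizon $n/m$ (Theorem 3).
- **Few actions.** With $K$ actions per round, the minimax value of $R_n^{\rm off}$ is the smaller of this quantity and $\sqrt{Kn}$. For some classes, polynomially many offline samples therefore give no polynomial improvement.

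These regrets can be far below $\sqrt n$, where the usual information-ratio analysis stops. We obtain them by counting how often posterior sampling overestimates the reward of its own action (Proposition 2).

## 2 Related Work

We discuss three neighboring areas.

**Offline-to-online bandits.** The closest works are Sentenac et al. (2025) and Chandak, Kitamura and Tan (2026). Both assume a fixed action set and a fixed design, and both build on conservative bandits (Wu et al., 2016). Vijayan et al. (2026) and Chandak, Tkachuk, Tan and Szepesvári (2026) show how coverage reduces $R_n$ in linear bandits. We assume no coverage. Tradeoffs against a *known* reference action were studied by Lattimore (2015) for multi-armed bandits and by Cutkosky et al. (2022) for linear bandits.

**Learning from demonstrations.** Joshi et al. (2025) match an arbitrary demonstrator offline under a finite reward class. Their error is $O(\sqrt{\log|\mathcal F|/m})$ in general and $O(\log|\mathcal F|/m)$ for optimal demonstrators, which gives regret linear in $n$ on deployment. Tiapkin et al. (2024) identify an $\varepsilon$-optimal policy in tabular and linear MDPs using a number of episodes proportional to $1/(\varepsilon^2m)$. This anticipates the square-root case of our law. They need a near-optimal expert that can be cloned, and they do not charge for exploration. Hao et al. (2023) analyze Thompson sampling under a parametric model of the demonstrator.

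**Complexity of reward classes.** The star number is due to Hanneke and Yang (2015). Foster, Rakhlin, Simchi-Levi and Xu (2021) introduced a real-valued version for gap-dependent regret, and Foster, Kakade, Qian and Rakhlin (2021) used it to bound the decision-estimation coefficient. Our definition is a one-sided, single-scale variant. Our lower bound combines the usual star construction with the argument of Lattimore (2015). Proposition 2 is an analogue of the eluder counting bound of Russo and Van Roy (2013). We also use the information accounting of Russo and Van Roy (2016), and minimax duality as in Bubeck et al. (2015).

## 3 Problem Setting

**Notation.** Let $[n]=\{1,\dots,n\}$. The letter $C$ denotes universal constants. For distributions $P,Q$ on a finite set, write $\|u\|_P^2=\sum_eP(e)u(e)^2$ and $H^2(P,Q)=\frac12\sum_e(\sqrt{P(e)}-\sqrt{Q(e)})^2$. Recall that $H$ is a metric, $H^2$ is jointly convex, and $2H^2\le{\rm KL}$. Since $P\le2Q+2(\sqrt P-\sqrt Q)^2$ pointwise,
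$$\|u\|_P^2\le2\|u\|_Q^2+4H^2(P,Q)\qquad\text{whenever }|u|\le1.\tag{1}$$

### 3.1 Contextual Bandits with Offline Data

Let $\mathcal Z$ be a set of items, and let $\mathcal F$ be a known finite class of at least two functions $\mathcal Z\to[-\frac12,\frac12]$. There is a null item $\varnothing$ with $f(\varnothing)=0$ for all $f$.

An *action* is a pair $a=(z,c)$ of an item and a known offset $c\in[-1,1]$, such as a price. We write $f(a)=f(z)+c$. A *menu* is a nonempty finite set of actions. A *decision rule* $\pi$ assigns to each menu $x$ a distribution $\pi(\cdot|x)$ on it.

The usual realizable contextual bandit is the case where items are context-action pairs and all offsets are zero, so our upper bounds cover it. The lower bounds use the freedom to choose menus and offsets. For linear rewards, an offset is one more coordinate with a known coefficient.

**Assumption 1 (Realizable rewards).** There is an unknown $f_*\in\mathcal F$ such that action $(z,c)$ yields $c+Y$, where $Y\in\{-1,1\}$ is a fresh draw with mean $f_*(z)$.

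Other bounded rewards reduce to this case by scaling and randomized rounding.

**Assumption 2 (Random menus).** Every offline and online menu is a fresh draw from an unknown, finitely supported distribution $\nu$.

Finite support avoids measurability issues. The size of the support enters no bound.

The offline data consist of $m$ records, each containing a menu, an action and a reward. The $j$th action is drawn from a decision rule $\pi_j$, which is an arbitrary unknown function of the earlier records. An *instance* consists of $f_*$, $\nu$ and this logger, so the logger may depend on $f_*$. In online round $t\in[n]$, the learner sees a menu $\mathcal A_t$, chooses $A_t\in\mathcal A_t$ and observes the reward. The horizon is known.

### 3.2 Performance Metrics

Let $v(\pi)$ be the mean reward of $\pi$. For $h\in[0,1]$, define
$$\mu_h=\mathbb E\,\frac1m\sum_{j=1}^m\max\Big\{v(\rho):\ \mathbb E_{x\sim\nu}H^2\big(\rho(\cdot|x),\pi_j(\cdot|x)\big)\le h\Big\},\qquad R_n^h=n\mu_h-\mathbb E\sum_{t=1}^nf_*(A_t).$$
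Then $\mu_0=\mu_{\rm off}$ is the mean reward of the offline data and $\mu_1=\mu_*$ is the optimal value. Thus $R_n^0=R_n^{\rm off}$ and $R_n^1=R_n$. For one menu and a fixed design, these are the expectations of the two regrets of Chandak, Kitamura and Tan (2026). An intermediate $h$ includes every rule that changes the logger's decision on an $h$ fraction of the menus.

### 3.3 The Upward Star Number

For $\Delta\in(0,1]$, a *$\Delta$-star* of size $s$ consists of $f_0,\dots,f_s\in\mathcal F$ and $z_1,\dots,z_s\in\mathcal Z$ such that, for all $i\in[s]$,
$$\Delta\le f_i(z_i)-f_0(z_i)\le2\Delta,\qquad\sum_{j\ne i}\big(f_i(z_j)-f_0(z_j)\big)^2\le\frac{\Delta^2}4.$$
The functions in a star are distinct, as are its items. Deleting indices from $[s]$ leaves a star. Let $s(\Delta)\ge0$ be the largest size of a $\Delta$-star. With $\sup\emptyset=0$, define
$$\Delta_G=\sup\{\Delta\in(0,1]:s(\Delta)\ge G\Delta\},\qquad\Psi(N)=\sup_{\Delta\in(0,1]}\min\Big\{N\Delta,\frac{s(\Delta)}\Delta\Big\}.$$
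Finally, set $D=\log|\mathcal F|$ and $\Lambda=D\log(2n)\log(n|\mathcal F|)$.

## 4 Method

By minimax duality, it suffices to design a policy for each finitely supported prior on pairs (instance, $h$). Fix such a prior. Probabilities in this section include the draw from it.

The logging policy cannot be learned, but only its dependence on $f_*$ affects its expected value. The offline data carry at most $D$ nats about $f_*$, so a typical logged action adds only $D/m$.

To use this, draw $J$ uniformly from $[m]$. Let $\mathcal H_0$ consist of $J$ and the menus and actions of the first $J-1$ records. Let $\mathcal A$ be the $J$th logged menu, let $\rho$ attain the maximum in the $J$th term of $\mu_h$, and let $A'\sim\rho(\cdot|\mathcal A)$. For $f\in\mathcal F$, define the *target rule*
$$\rho^f(a|x)=\mathbb P(A'=a\mid\mathcal H_0,\ f_*=f,\ \mathcal A=x),\tag{2}$$
with an arbitrary choice on null events. The learner can compute these rules from the prior and $\mathcal H_0$. The next proposition, proved in Appendix A, shows that they attain the benchmark and lie close together.

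**Proposition 1.** *There is a decision rule $\bar\pi$, determined by $\mathcal H_0$, such that for every $t\in[n]$,*
$$\mathbb E\sum_a\rho^{f_*}(a|\mathcal A_t)f_*(a)=\mathbb E\mu_h,\qquad\mathbb EH^2\big(\rho^{f_*}(\cdot|\mathcal A_t),\bar\pi(\cdot|\mathcal A_t)\big)\le2\mathbb Eh+\frac Dm.$$

### 4.1 Algorithm

Let $\mathcal H_t$ consist of $\mathcal H_0$ and the first $t$ online menus, actions and rewards.

> **Algorithm 1: Posterior sampling of target rules**
>
> **Input:** offline data, horizon $n$, prior.
> 1. Draw $J$ and compute the target rules (2).
> 2. For $t=1,\dots,n$:
>    - Observe $\mathcal A_t$, and draw $F_t$ from the law of $f_*$ given $(\mathcal H_{t-1},\mathcal A_t)$.
>    - Play $A_t\sim\rho^{F_t}(\cdot|\mathcal A_t)$ and observe the reward.

Because the target rules nearly agree, small errors in $F_t$ cost little. Large overestimates must be counted separately. For $g\in\mathcal F$, define
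$$b_t^\Delta(g)=\mathbb P\big(\Delta\le F_t(A_t)-g(A_t)\le2\Delta\ \big|\ \mathcal H_{t-1}\big).$$
We write $b_t^\Delta(f_*)$ for this function of $g$ evaluated at $f_*$.

**Proposition 2.** *For any target rules determined by $\mathcal H_0$ and any $\Delta\in(0,1]$,*
$$\mathbb E\sum_{t=1}^nb_t^\Delta(f_*)\le C\,\frac{s(\Delta)}{\Delta^2}\,D\log(n|\mathcal F|).$$

The proof is in Appendix B. The difficulty is that the overestimating functions may have tiny posterior mass, so refuting them yields little information. We therefore track their weight relative to the truth and show that it decays multiplicatively.

**Remark 1 (Computation).** The policy in Theorem 1 is obtained from Algorithm 1 by a minimax argument. We make no claim of computational efficiency.

**Remark 2 (Reward shift).** The logged rewards are never read. A logger with private randomness is a mixture of the loggers above, so Theorem 1 covers it too. The theorem therefore holds when the logged rewards are missing, or when the logger learned under a different reward function. The benchmark is then the value of its decisions under the current $f_*$.

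## 5 Regret Analysis

We first give the tradeoff and then its endpoint. The proofs are in Appendices C–E.

### 5.1 Regret relative to $\mu_h$ and $\mu_*$

**Theorem 1.** *Let $n,m\ge1$, $G\ge1$ and $\bar\Delta_G=\max\{\Delta_G,1/G\}$. There is a policy that ignores the logged rewards and satisfies, on every instance and for all $h\in[0,1]$,*
$$R_n^h\le48\,n\Big(h+\frac Dm\Big)\bar\Delta_G+C\,G\Lambda.$$

The matching lower bound holds for each class, even for policies that know $\nu$ and use the logged rewards.

**Theorem 2.** *Consider instances whose menus have at most $K\in\{2,3,\dots,\infty\}$ actions, and let $G>0$. If a policy has $R_n^{\rm off}\le G/100$ on all of them, then for every $h\in[0,1]$,*
$$\sup_{\rm instances}R_n^h\ \ge\ \frac n{100}\min\Big\{\Big(h+\frac1m\Big)\Delta_G,\ \frac KG\Big\}.$$

### 5.2 Regret relative to $\mu_{\rm off}$

Let $\mathfrak R_K(n,m)$ be the minimax value of $R_n^{\rm off}$ for menus of size at most $K$. Let $\mathfrak R^*(N)$ be the minimax value of $R_N$ with unrestricted menus and no offline data.

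**Theorem 3.** *For all $n\ge m\ge1$ and $K\in\{2,3,\dots,\infty\}$,*
$$\frac1{100}\min\big\{\Psi(n/m),\sqrt{Kn}\big\}\le\mathfrak R_K(n,m)\le C\Lambda\min\big\{\Psi(n/m)+\sqrt{n/m},\ \sqrt{Kn}\big\}.\tag{3}$$
*Moreover,*
$$\frac14\,\mathfrak R^*\Big(\Big\lfloor\frac n{2m}\Big\rfloor\Big)\le\mathfrak R_\infty(n,m)\le C\Lambda\Big(\mathfrak R^*\Big(\Big\lceil\frac nm\Big\rceil\Big)+\sqrt{\frac nm}\Big).\tag{4}$$

**Remark 3 (When the bounds match).** The terms $1/G$ and $\sqrt{n/m}$ matter only for coarsely quantized classes. If two functions differ at some item by an amount in $[\frac1{2G},\frac1G]$, they form a star of size one. This gives $\Delta_G\ge\frac1{2G}$ and $\Psi(G^2)\ge G/2$.

**Remark 4 (The frontier).** Let $K=\infty$, $n\ge m$ and $G\ge2\max\{\Psi(n/m),\sqrt{n/m}\}$. By (11) below, the policy of Theorem 1 satisfies
$$R_n^h\le48nh\bar\Delta_G+CG\Lambda\qquad\text{for all }h.$$
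By Theorem 2, every policy with $R_n^{\rm off}\le G/100$ has worst-case $R_n^h\ge nh\Delta_G/100$. Thus the reward class fixes the tradeoff curve, and $m$ fixes how far along it the learner can go.

**Remark 5 (Infinite classes).** The lower bounds do not use finiteness. The upper bounds hold with $|\mathcal F|$ replaced by the size of a sup-norm cover $\mathcal F'\subseteq\mathcal F$ of radius $1/(n(n+m))$. Indeed, passing to $\mathcal F'$ does not increase $s$. The rewards under $f_*$ and under its nearest element of $\mathcal F'$ can be coupled to all agree except with probability $1/n$, so each regret changes by $O(1)$.

**Remark 6 (Dependence on $D$).** One factor of $D$ is necessary in (3). Take $\mathcal F=\{\pm\frac12\}^d$ on $d$ items, $n=m\ge d$, and an optimal logger. Pair each item with $\varnothing$ in a menu of probability $1/(2m)$, and put the remaining mass on the null menu. With constant probability, a given menu is absent offline and appears online. Under the uniform prior, its first appearance then costs $1/4$. The regret is $\Omega(d)$, although $\Psi(1)\le1$.

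## 6 Examples

Throughout this section, $n\ge m$, and we use Remark 5.

**Linear rewards.** Let $f_\theta(z)=\langle\theta,z\rangle$ with $\|z\|_2\le1$ and $\|\theta\|_2\le\frac12$ in $\mathbb R^d$. For a star, the matrix $U=(f_i(z_j)-f_0(z_j))_{i,j}$ has rank at most $d$. Hence
$$(s\Delta)^2\le({\rm tr}\,U)^2\le d\|U\|_F^2\le5ds\Delta^2,$$
so $s(\Delta)\le5d$. Theorem 1 with $G=\sqrt{n/m}$ gives $R_n^{\rm off}=\tilde O(d^2\sqrt{n/m})$ and $R_n=\tilde O(d\sqrt{nm}+d^2\sqrt{n/m})$. The dependence of this pair on $n$ and $m$ is optimal. Relative to the bound of LinOtO, $R_n^{\rm off}$ is smaller by a factor of $\sqrt n/d$, at the price of a larger $R_n$.

**One bump.** Let $f(z)=(r-\|z-z_0\|_\infty)_+$ on $[0,1]^k$, with $k$ fixed and with $z_0$ and $r\in[0,\frac12]$ unknown. Disjoint bumps form stars, and the items of any $\Delta$-star are $\Delta/4$-separated because differences are 2-Lipschitz. So $s(\Delta)=\Theta(\Delta^{-k})$ for $\Delta\le\frac12$, and
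$$\mathfrak R_2(n,m)=\tilde\Theta\Big(\min\big\{(n/m)^{\frac{k+1}{k+2}},\sqrt n\big\}\Big).$$
With two actions per round, the offline data give no polynomial improvement until $m\approx n^{k/(2k+2)}$. In particular, the rate $\sqrt{n/m}$ can fail for a class with only two parameters.

**One defective item.** Let $f(z)=-r\,\mathbf 1\{z=z_0\}$ on a finite item set, with $z_0$ and $r\in[0,\frac12]$ unknown. The center of a star must be negative at every item of the star, so $s(\Delta)\le1$. Hence $\mathfrak R_\infty(n,m)=\tilde\Theta(\sqrt{n/m})$, with polylogarithmic dependence on the number of items. The eluder dimension and the two-sided star number both grow linearly with that number, so neither can replace $s$.

## 7 Conclusion

For general reward classes, the upward star number determines the cost of matching an unknown logging policy and the tradeoff with the usual regret. The guarantees allow adaptive logging and shifted offline rewards.

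Our bounds hold in expectation, the policy is not efficient, and the menu distribution must be the same offline and online. The gap $\Lambda$ contains two powers of $\log|\mathcal F|$, of which only one is known to be necessary. This gap is polynomial in $d$ for linear classes and can be polynomial in $n$ for nonparametric ones. Closing it, and obtaining an oracle-efficient policy, remain open.

## A Target Construction

**Proof of Proposition 1.** Given the instance, $h$, $J$ and the earlier records, $\mathcal A$ has law $\nu$. Hence $\mathbb Ef_*(A')=\mathbb E\mu_h$. Also, $(\mathcal H_0,f_*,\mathcal A)$ has the same law as $(\mathcal H_0,f_*,\mathcal A_t)$, so it suffices to prove both claims with $\mathcal A$ in place of $\mathcal A_t$. The first claim is then the tower rule.

Let $A$ be the $J$th logged action. Let $\pi^f(\cdot|x)$ be its law given $(\mathcal H_0,f_*=f,\mathcal A=x)$, and let $\bar\pi(\cdot|x)$ be its law given $(\mathcal H_0,\mathcal A=x)$. Evaluate all rules at $\mathcal A$. Joint convexity gives
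$$\mathbb EH^2(\rho^{f_*},\pi^{f_*})\le\mathbb EH^2(\rho,\pi_J)\le\mathbb Eh.$$
Since $J$ is uniform, the chain rule for mutual information gives
$$2\,\mathbb EH^2(\pi^{f_*},\bar\pi)\le I(f_*;A\mid\mathcal H_0,\mathcal A)\le D/m.$$
The second claim follows from $H^2(\rho^{f_*},\bar\pi)\le2H^2(\rho^{f_*},\pi^{f_*})+2H^2(\pi^{f_*},\bar\pi)$. ∎

## B Counting Overestimates

The following objects are conditional on $\mathcal H_{t-1}$:

- $q_t$ is the law of $f_*$.
- $\nu_t^f$ is the law of $\mathcal A_t$ given $f_*=f$.
- $\sigma_t(a|x)=\mathbb E[\rho^{f_*}(a|x)\mid\mathcal H_{t-1},\mathcal A_t=x]$ is the decision rule played by Algorithm 1.
- $\bar f_t(x,a)=\mathbb E[f_*(a)\mid\mathcal H_{t-1},\mathcal A_t=x]$ is the predicted reward.

Define two distributions on menu-action pairs by $\alpha_t^f(x,a)=\nu_t^f(x)\rho^f(a|x)$ and $p_t^f(x,a)=\nu_t^f(x)\sigma_t(a|x)$. Then
$$\sum_fq_t(f)\alpha_t^f=\sum_fq_t(f)p_t^f=:p_t,\tag{5}$$
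and $(F_t,\mathcal A_t,A_t)$ has conditional law $q_t(f)\alpha_t^f(x,a)$.

The online observations carry at most $D$ nats about $f_*$. Apply the chain rule, using $2H^2\le{\rm KL}$ for the menu-action pairs and Pinsker's inequality for the rewards. This gives
$$\mathbb E\sum_tH^2(p_t^{f_*},p_t)\le\frac D2,\qquad\mathbb E\sum_t\|f_*-\bar f_t\|_{p_t^{f_*}}^2\le2D.\tag{6}$$

Fix $\Delta$ and $g\in\mathcal F$. Put
$$\kappa_t(f)=\alpha_t^f\{(x,a):\Delta\le f(a)-g(a)\le2\Delta\},\qquad b_t=b_t^\Delta(g)=\sum_fq_t(f)\kappa_t(f).$$
When $b_t>0$, let $\tilde q_t(f)=q_t(f)\kappa_t(f)/b_t$.

**Lemma 1.** *If $b_t>0$, then $b_t\le\frac{16\,s(\Delta)}{\Delta^2}W_t$, where $W_t=\sum_f\tilde q_t(f)\|f-g\|_{p_t}^2$.*

*Proof.* Write $s=s(\Delta)$. Condition the law $q_t(f)\alpha_t^f(x,a)$ on the event $\Delta\le f(a)-g(a)\le2\Delta$. The marginal of $f$ is then $\tilde q_t$. By (5), the marginal of $(x,a)$ is at most $p_t/b_t$ pointwise.

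Draw $2s+1$ independent samples from this conditional law, with functions $f_i$ and items $z_i$. For each $i$,
$$\mathbb E\sum_{j\ne i}\big(f_i(z_j)-g(z_j)\big)^2\le\frac{2sW_t}{b_t}.$$
Suppose the right side is at most $\Delta^2/8$. By Markov's inequality, each of these sums is at most $\Delta^2/4$ with probability at least $1/2$. In some outcome this holds for at least $s+1$ indices. Those indices form a $\Delta$-star with center $g$, contradicting the definition of $s$. Hence $2sW_t/b_t>\Delta^2/8$. ∎

The next lemma uses sums of fractional powers of posterior weights, a device from the theory of Bayesian consistency (Walker, 2004).

**Lemma 2.** *For $f\in\mathcal F$, let $y_t(f)$ and $\gamma_t(f)$ be nonnegative adapted processes, with $y_1$ deterministic. Suppose that*
$$\mathbb E_t\,y_{t+1}(f)\le y_t(f),\qquad\mathbb E_t\sqrt{y_{t+1}(f)}\le(1-\gamma_t(f))\sqrt{y_t(f)}.$$
*Let $Y_t=\sum_fy_t(f)$. Then for every $\delta>0$,*
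$$\mathbb E\sum_{t=1}^n\frac{\sum_fy_t(f)\gamma_t(f)}{\delta+Y_t}\le2(2+D)\big(1+\log(1+Y_1/\delta)\big).$$

*Proof.* Let $\varepsilon=1/(2+D)$. The weighted AM–GM inequality gives $\ell^{1-\varepsilon}\le(1-2\varepsilon)\ell+2\varepsilon\sqrt\ell$ for $\ell\ge0$. Taking $\ell=y_{t+1}(f)/y_t(f)$ yields
$$\mathbb E_t\,y_{t+1}(f)^{1-\varepsilon}\le(1-2\varepsilon\gamma_t(f))\,y_t(f)^{1-\varepsilon}.$$
This also holds when $y_t(f)=0$, since then $y_{t+1}(f)=0$ almost surely.

Set $\Phi_t=\delta^{1-\varepsilon}+\sum_fy_t(f)^{1-\varepsilon}$. By concavity,
$$\Phi_t\le(|\mathcal F|+1)^\varepsilon(\delta+Y_t)^{1-\varepsilon}\le e\,(\delta+Y_t)^{1-\varepsilon}.$$
Also, $y_t(f)^{1-\varepsilon}\ge y_t(f)(\delta+Y_t)^{-\varepsilon}$. Using $\log u\le u-1$, we obtain
$$\mathbb E_t\log\frac{\Phi_{t+1}}{\Phi_t}\le-\frac{2\varepsilon\sum_fy_t(f)^{1-\varepsilon}\gamma_t(f)}{\Phi_t}\le-\frac{2\varepsilon}e\cdot\frac{\sum_fy_t(f)\gamma_t(f)}{\delta+Y_t}.$$
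Sum over $t$, and use $\Phi_1/\Phi_{n+1}\le e(1+Y_1/\delta)$. ∎

### B.1 Proof of Proposition 2

If $s(\Delta)=0$, Lemma 1 forces every $b_t$ to vanish. Assume that $s(\Delta)\ge1$. Condition on $\mathcal H_0$ and on $f_*=g$, so that $q_t(g)>0$ almost surely. Define
$$y_t(f)=\frac{q_t(f)\kappa_t(f)}{q_t(g)}.$$
We check the hypotheses of Lemma 2 with $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H_{t-1},f_*=g]$.

Let $k_f(\nu)$ be the probability that $\Delta\le f(a)-g(a)\le2\Delta$ when $x\sim\nu$ and $a\sim\rho^f(\cdot|x)$. This function does not depend on $t$, and
$$q_t(f)\kappa_t(f)=\mathbb E\big[\mathbf 1\{f_*=f\}k_f(\nu)\mid\mathcal H_{t-1}\big].$$
If this quantity is zero, it stays zero. Otherwise, define a probability distribution on menus by
$$\tilde\nu(x)=\frac{\mathbb E[\mathbf 1\{f_*=f\}k_f(\nu)\nu(x)\mid\mathcal H_{t-1}]}{q_t(f)\kappa_t(f)}.$$
Let $P_f(\cdot|a)$ be the reward distribution under $f$. If round $t$ produces $(x,a,X)$, Bayes' rule gives
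$$\frac{y_{t+1}(f)}{y_t(f)}=\frac{\tilde\nu(x)\,P_f(X|a)}{\nu_t^g(x)\,P_g(X|a)}.$$
The observation has law $\nu_t^g(x)\sigma_t(a|x)P_g(X|a)$, so this ratio has conditional mean at most one.

The square root of the ratio has conditional mean $\sum_x\sqrt{\tilde\nu(x)\nu_t^g(x)}\,B(x)$, where
$$B(x)=\sum_a\sigma_t(a|x)\Big(1-H^2\big(P_f(\cdot|a),P_g(\cdot|a)\big)\Big)\le1-\frac18\sum_a\sigma_t(a|x)\big(f(a)-g(a)\big)^2.$$
Here we used $H^2\ge{\rm TV}^2/2$ and ${\rm TV}=|f(a)-g(a)|/2$. Since $0\le B\le1$, we have $\sqrt{\tilde\nu\nu_t^g}\,B\le(\tilde\nu+\nu_t^gB)/2$. Thus Lemma 2 applies with
$$\gamma_t(f)=\tfrac1{16}\|f-g\|_{p_t^g}^2.$$

Take $\delta=1/n$. We have $Y_t=b_t/q_t(g)\ge b_t$ and $Y_1\le1/q_1(g)$. On rounds with $b_t\ge1/n$, it follows that $y_t(f)/(\delta+Y_t)\ge\tilde q_t(f)/2$. Therefore
$$\mathbb E\Big[\sum_t\mathbf 1\{b_t\ge1/n\}\sum_f\tilde q_t(f)\|f-g\|_{p_t^g}^2\ \Big|\ \mathcal H_0,f_*=g\Big]\le CD\log\frac{2n}{q_1(g)}.\tag{7}$$
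By Lemma 1 and (1), on these rounds
$$b_t\le\frac{16s(\Delta)}{\Delta^2}\Big(2\sum_f\tilde q_t(f)\|f-g\|_{p_t^g}^2+4H^2(p_t^g,p_t)\Big).$$
The remaining rounds contribute at most $1\le s(\Delta)/\Delta^2$ to $\sum_tb_t$. Average over $\mathcal H_0$ and $g=f_*$, and apply (6), (7) and $\mathbb E\log(1/q_1(f_*))\le D$. ∎

## C Proof of Theorem 1

The regret never exceeds $3n$, so we may assume $G\le n$. Write $\bar\Delta=\bar\Delta_G$.

**One round.** Fix a prior and run Algorithm 1. By Proposition 1, the Bayesian regret is $\mathbb E\sum_tr_t$, where
$$r_t=\sum_fq_t(f)\sum_{x,a}\big(\alpha_t^f-p_t^f\big)(x,a)\,f(a).$$
By (5), we may replace $f(a)$ by $f(a)-g(a)$ for any $g\in\mathcal F$.

For $\alpha,p\ge0$, put $\xi=\sqrt\alpha-\sqrt p$. We claim that for every real $u$,
$$(\alpha-p)u\le3\bar\Delta\xi^2+Gpu^2+\alpha u\,\mathbf 1\{u\ge2\bar\Delta\}.\tag{8}$$
This is immediate if $u\ge2\bar\Delta$. Otherwise, it follows from $1/G\le\bar\Delta$ and
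$$(\alpha-p)u=\xi^2u+2\xi\sqrt p\,u\le2\bar\Delta\xi^2+\xi^2/G+Gpu^2.$$
Let $\mathcal S=\{2\bar\Delta,4\bar\Delta,8\bar\Delta,\dots\}\cap(0,1]$, which has at most $\log_2G$ elements. Summing (8) gives, for every $g\in\mathcal F$,
$$r_t\le6\bar\Delta\sum_fq_t(f)H^2(\alpha_t^f,p_t^f)+G\sum_fq_t(f)\|f-g\|_{p_t^f}^2+\sum_{\Delta\in\mathcal S}2\Delta\,b_t^\Delta(g).\tag{9}$$

**Summing over rounds.** Set $g=f_*$ in (9) and take expectations. We bound the three terms in turn.

The first sum has expectation $\mathbb EH^2(\rho^{f_*},\sigma_t)$, with both rules evaluated at $\mathcal A_t$. Since $\sigma_t$ is a conditional mean of $\rho^{f_*}$, convexity gives $\mathbb EH^2(\sigma_t,\bar\pi)\le\mathbb EH^2(\rho^{f_*},\bar\pi)$. By the triangle inequality and Proposition 1,
$$\mathbb EH^2(\rho^{f_*},\sigma_t)\le4\,(2\mathbb Eh+D/m).$$

For the second sum, (5) and (1) give
$$\sum_fq_t(f)\|f-g\|_{p_t^f}^2\le2\sum_fq_t(f)\|f-\bar f_t\|_{p_t^f}^2+4\|g-\bar f_t\|_{p_t^g}^2+8H^2(p_t^g,p_t).$$
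By (6), its expected total over all rounds is at most $16D$.

For the third sum, every $\Delta\in\mathcal S$ exceeds $\Delta_G$, so $s(\Delta)<G\Delta$. By Proposition 2, each scale contributes at most $CGD\log(n|\mathcal F|)$ in total.

Combining the three bounds, for every finitely supported prior,
$$\mathbb ER_n^h\le48n\Big(\mathbb Eh+\frac Dm\Big)\bar\Delta+CG\Lambda.\tag{10}$$

**Removing the prior.** Take a finite family of pairs (instance, $h$). Only finitely many histories can occur, so there are finitely many relevant deterministic policies that ignore the logged rewards. Consider the matrix game between these policies and the family, with loss equal to $R_n^h$ minus the bound of Theorem 1.

The bound is affine in $h$. So by (10), every prior has a response with nonpositive expected loss. By von Neumann's minimax theorem, one mixture of policies has nonpositive loss on the entire family. This mixture is equivalent to a randomized policy, obtained by conditioning its next action on the history.

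Finally, the randomized policies that ignore the logged rewards form a product of simplices, which is compact. For each pair (instance, $h$), the regret is a polynomial in finitely many coordinates, so the policies that satisfy the bound form a closed set. These sets have the finite intersection property, so some policy lies in all of them. ∎

## D Proof of Theorem 2

There is nothing to prove if $\Delta_G=0$, because instances with an optimal logger have nonnegative regret. Fix $\Delta$ with $s(\Delta)\ge G\Delta$, and take a $\Delta$-star of size $\lceil G\Delta\rceil$. Write $u_{ij}=f_i(z_j)-f_0(z_j)$.

The average over $j$ of $\sum_{i\ne j}u_{ij}^2$ is at most $\Delta^2/4$, so at least half of these sums are at most $\Delta^2/2$. Keep $S=\lceil G\Delta/2\rceil$ such indices and relabel them as $[S]$. Then $\sum_{i\in[S]}u_{ij}^2\le\frac92\Delta^2$ for each $j\in[S]$.

**Menus.** Let $a_0=(\varnothing,0)$ and $a_i=(z_i,-f_0(z_i)-\Delta/2)$ for $i\in[S]$. Under $f_0$, each $a_i$ with $i\ge1$ has mean $-\Delta/2$. Under $f_i$, action $a_i$ has mean at least $\Delta/2$, and all other actions have mean at most zero.

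Split $a_1,\dots,a_S$ into $M=\lceil S/(K-1)\rceil$ groups of size at most $K-1$, with $M=1$ if $K=\infty$. Add $a_0$ to each group. Give each resulting menu probability
$$w=\min\big\{1/M,\ \max\{h,1/(2m)\}\big\},$$
and give the remaining probability to $\{a_0\}$. Since $M\le\max\{1,2G\Delta/K\}$,
$$w\Delta\ge\tfrac13\min\{(h+1/m)\Delta,\ K/G\}.$$
It therefore suffices to find an instance with $R_n^h\ge nw\Delta/32$, and then to let $\Delta$ approach $\Delta_G$.

**Instances.** In instance $0$, the reward function is $f_0$ and the logger always plays $a_0$, which is optimal. In instance $i$, the reward function is $f_i$, and an optimal rule plays $a_i$ when it is available and $a_0$ otherwise. The logger in instance $i$ depends on $h$.

- If $h\ge1/(2m)$, the logger always plays $a_0$. The optimal rule is at squared Hellinger distance $w\le h$ from it. Let $E_i$ be the sure event.
- If $h<1/(2m)$, the logger follows the optimal rule. Let $E_i$ be the event that no logged menu contains $a_i$. Then $\mathbb P(E_i)\ge1-mw\ge1/2$.

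In all these instances $\mu_h=\mu_*$, so every round has nonnegative regret. Given $E_i$, the offline data have the same law in instances $0$ and $i$.

**Testing.** Let $T_j$ count the online plays of $a_j$, and put $T=\sum_{j\ge1}\mathbb E_0T_j$. In instance $0$, we have $R_n^h=R_n^{\rm off}=T\Delta/2$. We are done if $T\ge nw/16$, so assume $T<nw/16$.

The hypothesis gives $T\le G/(50\Delta)$. Averaging over $i\in[S]$, we find an index with
$$\sum_j\mathbb E_0[T_j]\,u_{ij}^2\le\frac{9\Delta^2T}{2S}\le0.18.$$
Two $\{\pm1\}$-valued variables with means $u,u'\in[-\frac12,\frac12]$ have KL divergence at most $\frac43(u-u')^2$. By the chain rule, the divergence between instances $0$ and $i$, both conditioned on $E_i$, is at most $2\cdot\frac43\cdot0.18=0.48$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $\phi_t$ be the probability, given the offline data and the past, that the policy would play $a_i$ if its menu appeared in round $t$. Put $\phi=\frac1n\sum_t\phi_t\in[0,1]$. Then
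$$nw\,\mathbb E_0[\phi\mid E_i]=\mathbb E_0[T_i\mid E_i]\le2T<nw/8.$$
Consequently $\mathbb E_i[\phi\mid E_i]\le5/8$. In instance $i$, each missed play of $a_i$ costs at least $\Delta/2$, so
$$R_n^h\ge\frac12\cdot\frac38\,nw\cdot\frac\Delta2\ge\frac{nw\Delta}{32}.\qquad∎$$

## E Proof of Theorem 3

Put $N=n/m\ge1$.

**Lower bound in (3).** Let $0<G<\min\{\Psi(N),\sqrt{Kn}\}$. Some $\Delta$ satisfies $N\Delta>G$ and $s(\Delta)>G\Delta$, so $N\Delta_G>G$. Also $nK/G>G$. If a policy had worst-case $R_n^{\rm off}\le G/100$, Theorem 2 with $h=0$ would show that this same quantity exceeds $G/100$. Hence $\mathfrak R_K(n,m)\ge G/100$.

**Upper bound in (3).** Let $G\ge2\max\{\Psi(N),\sqrt N\}$. If $s(\Delta)\ge G\Delta$, then $\min\{N\Delta,G\}\le\Psi(N)<G$, so $N\Delta\le G$. Since also $N/G\le G$,
$$N\bar\Delta_G\le G.\tag{11}$$
Theorem 1 now gives $R_n^{\rm off}\le CG\Lambda$, and we take the smallest such $G$.

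For finite $K$, we may instead ignore the offline data. With $K$ actions, bounded rewards and a finite realizable class, SquareCB has expected regret $O(\sqrt{Kn\log(n|\mathcal F|)})$ (Foster and Rakhlin, 2020). Since $R_n^{\rm off}\le R_n$, this gives the other term.

**Upper bound in (4).** A learner may ignore its offline data, and $\Psi$ is nondecreasing. So
$$\mathfrak R^*(\lceil N\rceil)\ge\mathfrak R_\infty(\lceil N\rceil,1)\ge\Psi(N)/100.$$
Substitute this into (3).

**Lower bound in (4).** Take a policy with worst-case $R_n^{\rm off}\le B$. Given $(f_*,\nu)$, form a new instance with an optimal logger. Each menu in the new instance is drawn from $\nu$ with probability $1/(2m)$, in which case we call it *marked*. Otherwise it equals $\{(\varnothing,0)\}$.

With probability at least $1/2$, no offline menu is marked. Independently, at least $n'=\lfloor n/(2m)\rfloor$ online menus are marked with probability at least $1/2$, since a binomial median is at least the floor of the mean. Every round has nonnegative regret, so the expected regret conditional on both events is at most $4B$.

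Under this conditioning, the offline data, the marks and the unmarked rounds can all be simulated without knowing $(f_*,\nu)$. The first $n'$ marked rounds therefore define a purely online policy with regret at most $4B$ for every $(f_*,\nu)$. Thus $\mathfrak R^*(n')\le4B$. ∎

## References

- S. Bubeck, O. Dekel, T. Koren and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.
- K. Chandak, T. Kitamura and X. Tan. Offline-to-online learning in linear bandits. arXiv:2606.04305, 2026.
- K. Chandak, V. Tkachuk, X. Tan and C. Szepesvári. Gaussian-width bounds for offline-to-online linear bandits. arXiv:2610.12990, 2026.
- A. Cutkosky, C. Dann, A. Das and Q. Zhang. Leveraging initial hints for free in stochastic linear bandits. *ALT*, 2022.
- D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
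- D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
- D. Foster, A. Rakhlin, D. Simchi-Levi and Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. *COLT*, 2021.
- S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.
- B. Hao, R. Jain, T. Lattimore, B. Van Roy and Z. Wen. Leveraging demonstrations to improve online learning: Quality matters. *ICML*, 2023.
- N. Joshi, G. Li, S. Bhandari, S. Kasiviswanathan, C. Ma and N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.
- T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.
- D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.
- D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
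- F. Sentenac, I. Lee and C. Szepesvári. Balancing optimism and pessimism in offline-to-online learning. arXiv:2502.08259, 2025.
- D. Tiapkin et al. Demonstration-regularized RL. *ICLR*, 2024.
- S. Vijayan, A. Suggala, K. Shanmugam and S. Pal. Regret minimization in linear bandits with offline data via extended D-optimal exploration. *TMLR*, 2026.
- S. Walker. New approaches to Bayesian consistency. *Annals of Statistics*, 2004.
- Y. Wu, R. Shariff, T. Lattimore and C. Szepesvári. Conservative bandits. *ICML*, 2016.
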